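# The Exact Consistency Threshold of the Logistic Extended Kalman Filter under Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The extended Kalman filter for logistic regression, also called the stochastic Newton algorithm, reads each observation once and weights it by an estimated Bernoulli variance. For adaptively collected data, existing guarantees require a projection or other changes to this recursion. We determine when the recursion itself is consistent. Let $\|x_t\|\le1$ and $\|\theta_*\|\le S$. The filter is strongly consistent in every dimension, from every initialization and on every persistently exciting design **if and only if** $S\le S_0$. Here $S_0=h+\log\frac{h+1}{h-1}\approx3.395$, where $h>0$ solves $h=3\tanh(h/2)$. Below $S_0$, the filter has time-uniform confidence ellipsoids and attains the Lai–Wei rate. For a general gain $\eta$, we find an explicit critical gain $\eta_*(S)\sim S/2$. With $\chi=1-\eta/\eta_*(S)$, consistency holds in dimension $d$ when $d\chi<1$ and fails when $(d-1)\chi>1$. The standard filter can fail even on a deterministic three-dimensional design. Both directions are proved by iterative self-improvement combined with spectral estimates.

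## 1 INTRODUCTION

Click prediction, preference learning and identification from binary sensors all require fitting a logistic model to a stream of data. A classical method, going back to Walker and Duncan (1967), takes one Newton step per observation. Its Gram matrix weights each observation by the Bernoulli variance predicted on arrival. The method is known as the static extended Kalman filter (EKF), the stochastic Newton algorithm, or online natural gradient (Fahrmeir, 1992; Ollivier, 2018). An update costs $O(d^2)$ operations.

In these applications the next covariate usually depends on earlier responses. Least squares remains consistent under such sampling once the smallest eigenvalue of the design matrix outgrows the logarithm of the largest (Lai and Wei, 1982). The same is true of logistic maximum likelihood with bounded covariates (Chen et al., 1999). It is natural to ask whether the EKF shares this property.

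To our knowledge, the question has remained open even when the smallest eigenvalue grows linearly. The guarantees available for adaptive data concern algorithms that project onto a known parameter set and also change the weights or the gain (Table 1). They do not tell us whether any such change is necessary.

**Table 1: Guarantees for recursive Newton-type estimators with binary responses.**

| Work | Design | Change to the EKF | Guarantee |
|---|---|---|---|
| Bercu et al. (2020) | i.i.d. | variance floor | consistency, normality |
| de Vilmarest and Wintenberger (2021) | i.i.d. | variance floor | risk bounds |
| Zhang et al. (2022) | adaptive | projection, conservative weights | Lai–Wei rate |
| Zhang et al. (2025) | adaptive | projection, gain of order $S$ | confidence sets |
| This paper, $S<S_0$ | adaptive | none | Lai–Wei rate, confidence sets |
| This paper, $S>S_0$ | adaptive | none | counterexample |

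The difficulty is that **the estimator determines its own Gram matrix**. It has no closed form and no a priori norm bound, and a large iterate makes the weights exponentially small. Oh, Park and Paik (2025) faced a related circularity in variance-aware neural dueling bandits. Their idea is a bootstrap: insert a provisional norm bound into a concentration argument, and use spectral estimates to recover a better bound. We apply that idea twice. It first replaces the projection in a convergence proof. It then shows that the filter can follow a wrong periodic orbit forever. We use none of their lemmas.

The paper makes four contributions.

1. We identify the exact gain $\eta_*(S)$ needed for consistency in all dimensions. For the standard EKF this gives the threshold $S_0$.
2. Above that gain, we prove confidence bounds and the Lai–Wei rate without projection, variance floor or warm start.
3. Below that gain, we determine the dimension at which failure begins, up to an interval of length one.
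4. We construct a deterministic design in dimension three on which maximum likelihood is consistent and the EKF is not.

## 2 RELATED RESULTS

**Independent Data.** Bercu et al. (2020) report that they could not prove convergence of the unmodified recursion, and they analyze a version with a decaying variance floor. De Vilmarest and Wintenberger (2021) bound the risk of the EKF assuming that it localizes, and verify localization for the floored version. Their local analysis needs a curvature ratio above $1/2$. That condition is the closest precursor of our threshold. Bercu et al. (2025) avoid the floor through a hybrid Hessian estimate, and Lee et al. (2026) study one-pass Bayesian updating with a warm start.

**Adaptive Identification.** Our quadratic Lyapunov function is the standard one from Lai and Wei (1982). Zhang et al. (2022) obtain a comparable excitation condition for a projected quasi-Newton method with binary observations. The constant $1/2$ also appears in the positive-real condition for extended least squares (Ljung, 1977). Ljung (1979) showed that the EKF can give biased or divergent parameter estimates in linear state-space models. Our counterexamples occur in a static, correctly specified model with a concave log-likelihood.

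**One-pass Logistic Bandits.** Chapelle and Li (2011) used recursive Gaussian approximations for Thompson sampling. Provable methods build on the online Newton step (Hazan et al., 2007) or related constrained updates (Jun et al., 2017; Faury et al., 2022; Zhang et al., 2025). The last of these uses a gain linear in $S$. We show that, for the unconstrained recursion, a gain of this order is both necessary and sufficient.

## 3 PROBLEM SETTING

**Adaptive Logistic Regression.** Let $\sigma(u)=1/(1+e^{-u})$ and let $(\mathcal F_t)$ be a filtration. The covariate $x_t\in\mathbb R^d$ is $\mathcal F_{t-1}$-measurable. The response $y_t\in\{0,1\}$ is $\mathcal F_t$-measurable, with
$$\mathbb P(y_t=1\mid\mathcal F_{t-1})=\sigma(x_t^\top\theta_*).$$

**Excitation.** Put $G_t=\sum_{i\le t}x_ix_i^\top$. A design is *persistently exciting* if $\liminf_t\lambda_{\min}(G_t)/t>0$ almost surely.

### 3.1 Objective

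We seek necessary and sufficient conditions for the recursive estimate below to converge to $\theta_*$ almost surely on every persistently exciting design.

## 4 METHOD

### 4.1 The Recursive Estimator

**Algorithm 1 (EKF with gain $\eta>0$).** Start from deterministic $\theta_0\in\mathbb R^d$ and $H_0\succeq\lambda I$, where $\lambda>0$. In round $t$, compute
$$
\begin{aligned}
u_t&=x_t^\top\theta_{t-1},\qquad w_t=\sigma'(u_t)=\sigma(u_t)(1-\sigma(u_t)),\\
H_t&=H_{t-1}+w_tx_tx_t^\top,\\
\theta_t&=\theta_{t-1}+\eta H_t^{-1}x_t\,(y_t-\sigma(u_t)).
\end{aligned}\tag{1}
$$
The standard EKF has $\eta=1$.

### 4.2 The Critical Gain

Suppose the predicted logit is $u$ and the true logit is $v$. The filter increases its precision according to the tangent slope of $\sigma$ at $u$. Its expected correction depends on the secant slope between $u$ and $v$. The ratio of the two slopes is
$$\rho(u,v)=\frac{\sigma(u)-\sigma(v)}{(u-v)\,\sigma'(u)},\qquad\rho(v,v)=1.$$
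For $S>0$, define
$$\rho_S=\min_{u\in\mathbb R,\ |v|\le S}\rho(u,v),\qquad\eta_*(S)=\frac1{2\rho_S},\qquad\chi=1-\frac{\eta}{\eta_*(S)}.$$
Lemma A.1 shows that
$$\eta_*(S)=\max_{0<h\le S}\frac h4\Big(\coth\frac h2+\tanh\frac{S-h}2\Big).\tag{2}$$
It also shows that $\eta_*$ is strictly increasing, that $\eta_*(S)\sim S/2$, and that $\eta_*(S_0)=1$.

## 5 CONSISTENCY ANALYSIS

**Assumption 1.** $\|x_t\|\le1$ for all $t$, and $\|\theta_*\|\le S$.

**Definition 1.** The triple $(d,S,\eta)$ is *safe* if $\theta_t\to\theta_*$ almost surely for every initialization, every parameter and every persistently exciting design satisfying Assumption 1.

Write $\Delta_t=\theta_t-\theta_*$ and $V_t=\Delta_t^\top H_t\Delta_t$. The following lemma needs no excitation.

**Lemma 1 (Confidence ellipsoid).** *Let Assumption 1 hold, and fix $a\ge0$ with $a>\chi$. There are $C\ge1$ and $c>0$, depending only on $(S,\eta,\lambda,a)$, such that the following holds for each $\delta\in(0,1)$. With probability at least $1-\delta$, for all $t\ge1$,*
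$$V_t\le\beta_t\quad\text{and}\quad H_t\succeq c\,(G_t-\beta_tI),$$
*where*
$$\beta_t=C\,(Ct)^{ad}\big(V_0+d\log(2t)+\log^2(1/\delta)\big).$$

The proof has three steps. **First**, rounds with extreme predictions have a strongly negative drift, which compensates for their small weights. **Second**, a provisional bound $R$ on the normalized error gives a noise term of order $R$. **Finally**, since $V_t$ is quadratic in the error, this returns an error bound of order $\sqrt R$, which closes the bootstrap.

**Theorem 1 (Convergence).** *Let Assumption 1 hold.*

*(a) If $\eta>\eta_*(S)$, then almost surely on the event $\lambda_{\min}(G_t)/\log t\to\infty$,*
$$\|\theta_t-\theta_*\|^2=O\Big(\frac{\log t}{\lambda_{\min}(G_t)}\Big).$$

*(b) If $d\chi<1$, then $(d,S,\eta)$ is safe.*

The ellipsoid can be used directly for exploration.

**Corollary 1 (Logistic bandits).** *Let $\eta>\eta_*(S)$, $\|\theta_*\|\le S$, $\theta_0=0$ and $H_0=\lambda I$. Compute $\beta_T$ with $a=0$ and with $\lambda S^2$ in place of $V_0$. In each round, choose from a finite arm set $\mathcal X_t$ in the unit ball a maximizer of $x^\top\theta_{t-1}+\sqrt{\beta_T}\|x\|_{H_{t-1}^{-1}}$. With probability at least $1-\delta$,*
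$$\sum_{t\le T}\Big(\max_{x\in\mathcal X_t}\sigma(x^\top\theta_*)-\sigma(x_t^\top\theta_*)\Big)=\widetilde O(d\sqrt T),$$
*with constants depending on $(S,\eta,\lambda)$.*

The converse to Theorem 1 needs only one additional coordinate.

**Theorem 2 (Failure under adaptive designs).** *Suppose $(d-1)\chi>1$, and let $\theta_*=(S,0,\dots,0)$. For every initialization and every $A>0$, there is a persistently exciting design with $\|x_t\|\le1$ such that*
$$\mathbb P\Big(\liminf_{t\to\infty}\|\theta_t-\theta_*\|\ge A\Big)>0.\tag{3}$$
*For suitable initializations, this probability is arbitrarily close to one.*

**Corollary 2 (Exact threshold).** *The triple $(d,S,\eta)$ is safe for all $d$ if and only if $\eta\ge\eta_*(S)$. In particular, the standard EKF is safe in all dimensions if and only if $S\le S_0\approx3.395$.*

Indeed, Theorem 1(b) applies to all $d$ when $\chi\le0$, and Theorem 2 applies to large $d$ when $\chi>0$. At a somewhat larger radius, the standard EKF fails without any feedback.

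**Theorem 3 (Failure under fixed designs).** *Let $\eta=1$, and suppose*
$$(d-1)\Big(1-\frac{4\tanh(S/2)}S\Big)>1.$$
*Then the design in (3) can be chosen deterministic. This applies, for example, to $d=3$ and $S=8$.*

The counterexamples work as follows. When $\eta\rho<1/2$, precision grows faster than squared error shrinks, so $V_t$ increases. The design amplifies $V_t$ along one coordinate, passes part of it to the next coordinate, and repeats. After a full cycle the error is unchanged, while the whole Gram matrix has grown by a constant factor.

Along this orbit the iterates are bounded and the weights are bounded away from zero. A sufficiently small variance floor, or a projection onto a sufficiently large ball, therefore never acts on it.

## 6 CONCLUSION

Under adaptive sampling, the smallest ratio of secant slope to tangent slope decides whether the logistic EKF is consistent in all dimensions. For the standard filter, the threshold corresponds to success probabilities between about $3.2\%$ and $96.8\%$. At any radius, a gain above $(1+S)/2$ restores the Lai–Wei rate without projection.

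Some questions remain. For $\chi>0$, we do not decide the dimensions $1/\chi\le d\le1+1/\chi$. We also do not know the exact threshold for deterministic designs. The constants in Lemma 1 are not optimized in $S$. From a default initialization, our lower bound on the failure probability is very small, so Theorems 2 and 3 rule out a general consistency guarantee without describing typical runs.

---

# Supplementary Material

## ORGANIZATION OF THE SUPPLEMENTARY MATERIAL

**Appendix A** computes the critical gain and proves a spectral estimate. **Appendix B** proves Lemma 1, Theorem 1 and Corollary 1. **Appendix C** proves Theorems 2 and 3.

## A PRELIMINARIES

Throughout, we write
$$v_t=x_t^\top\theta_*,\qquad e_t=u_t-v_t=x_t^\top\Delta_{t-1},\qquad\xi_t=y_t-\sigma(v_t),\qquad r_t=w_tx_t^\top H_{t-1}^{-1}x_t.$$
By the definition of $\rho$,
$$y_t-\sigma(u_t)=\xi_t-\rho(u_t,v_t)\,w_te_t.\tag{A.1}$$

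**Lemma A.1.**

*(a) The function $\rho$ is positive and continuous, and $\rho(-u,-v)=\rho(u,v)$. It tends to infinity as $|u|\to\infty$, uniformly over $|v|\le S$.*

*(b) For $S>0$, we have $\rho_S<1$ and (2) holds. The function $\eta_*$ is continuous and strictly increasing. Moreover, $\eta_*(S)\le(1+S)/2$, and $\eta_*(S)/S\to1/2$ as $S\to\infty$.*

*(c) The unique solution of $\eta_*(S)=1$ is $S_0=h+\log\frac{h+1}{h-1}$, where $h$ is the positive root of $h=3\tanh(h/2)$.*

*Proof.* (a) The number $\rho(u,v)$ is the average of $\sigma'$ between $u$ and $v$, divided by $\sigma'(u)$. This gives positivity, continuity and symmetry. Put $c_0=\sigma(S+1)-\sigma(S)$. For $|u|\ge S+1$ and $|v|\le S$,
$$|\sigma(u)-\sigma(v)|\ge c_0.\tag{A.2}$$
Since $(|u|+S)\sigma'(u)\to0$, the limit follows.

(b) By (a), the minimum $\rho_S$ is attained and is continuous in $S\ge0$. For $S>0$,
$$\rho_S\le\rho(0,S)=2\tanh(S/2)/S<1.$$
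At a minimizer, the average of $\sigma'$ over the segment is therefore below $\sigma'(u)$. Since $\sigma'$ is even and unimodal, it follows that $|v|>|u|$ and that $\sigma'(v)$ is below the average. Increasing $|v|$ then strictly lowers $\rho$. Hence $|v|=S$ at every minimizer, and $\rho_S$ is strictly decreasing.

Take $v=S$ by symmetry. For $-S<u<0$, splitting the segment at $|u|$ expresses $\rho(u,S)$ as a convex combination of $\rho(|u|,S)$ and a number at least one. We may thus restrict to $0\le u<S$. The addition formula for $\tanh$ gives
$$\frac1{2\rho(u,u+h)}=\frac h4\Big(\coth\frac h2+\tanh\frac u2\Big),\tag{A.3}$$
which proves (2). The upper bound follows from $x\coth x\le1+x$. Taking $h=S-\sqrt S$ gives the matching limit.

(c) Since $\min_u\rho(u,0)=1$, the function $\eta_*$ increases from $1/2$ to infinity. Thus $\eta_*(S)=1$ has a unique solution $S_0$. The function
$$u\mapsto2(\sigma(S_0)-\sigma(u))-(S_0-u)\sigma'(u)$$
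is nonnegative on $(-\infty,S_0)$ and vanishes at a minimizer $u$ of $\rho(\cdot,S_0)$. Its derivative vanishes there too.

Put $h=S_0-u$. Since $\sigma''(u)=-\sigma'(u)\tanh(u/2)$, the derivative condition reads $\tanh(u/2)=1/h$. Equivalently, $u=\log\frac{h+1}{h-1}$. Substitution in (A.3) gives $h\coth(h/2)=3$. This equation has one positive root, by the strict concavity of $\tanh$ on $(0,\infty)$. ∎

The next lemma is an elliptical potential bound with leading constant one. That constant is needed for the condition $d\chi<1$.

**Lemma A.2.** *There is $C_\lambda\ge3$, depending only on $\lambda$, such that $\sum_{i\le t}r_i\le d\log(C_\lambda t)$ for all $t\ge1$.*

*Proof.* We have $\det H_i=(1+r_i)\det H_{i-1}$ and $H_t\preceq(1+t/(4\lambda))H_0$. Hence
$$\sum_{i\le t}\log(1+r_i)\le d\log\big(1+t/(4\lambda)\big).$$
Next, $w_i\le1/4$ and $r_i\le w_i\|H_{i-1}^{-1}x_i\|\le1/(4\lambda)$. The Sherman–Morrison formula gives
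$$\operatorname{tr}H_{i-1}^{-1}-\operatorname{tr}H_i^{-1}=\frac{w_i\|H_{i-1}^{-1}x_i\|^2}{1+r_i}\ge\frac{4r_i^2}{1+1/(4\lambda)}.$$
Summing yields $\sum_ir_i^2\le(1+1/(4\lambda))\,d/(4\lambda)$. The inequality $r\le\log(1+r)+r^2/2$ finishes the proof. ∎

## B PROOF OF THE CONFIDENCE ELLIPSOID LEMMA

**Proof roadmap.** Stage 1 gives a drift inequality valid for iterates of any size. Stage 2 controls the noise under a provisional bound. Stage 3 shows that the provisional bound is never violated. Constants in this appendix depend only on $(S,\eta,\lambda,a)$.

**Stage 1: Drift.** Let $\varphi(e)=e^2/(1+|e|)$, so that $\varphi(e)\le\min\{e^2,|e|\}$.

**Lemma B.1.** *There are $U,\gamma,C_1>0$ such that, for every $t$,*
$$V_t+\mathbf 1\{|u_t|>U\}\le(1+ar_t)V_{t-1}+C_1r_t+2\eta e_t\xi_t-\gamma\varphi(e_t).$$

*Proof.* Expanding (1) gives
$$V_t=V_{t-1}+w_te_t^2+2\eta e_t(y_t-\sigma(u_t))+\eta^2(y_t-\sigma(u_t))^2x_t^\top H_t^{-1}x_t.$$
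By (A.1),
$$V_t-V_{t-1}-2\eta e_t\xi_t\le\big(1-2\eta\rho(u_t,v_t)\big)w_te_t^2+\eta^2\min\{1/\lambda,\ r_t/w_t\}.\tag{B.1}$$
Let $C_0=\sup_u\sigma'(u)(|u|+S)^2$, which is finite. Choose $U\ge S+1$ such that
$$\eta c_0(U-S)\ge C_0+\eta^2/\lambda+1.$$

Suppose $|u_t|>U$. By (A.2), the right side of (B.1) is at most
$$C_0-2\eta c_0|e_t|+\eta^2/\lambda\le-1-\eta c_0\varphi(e_t).$$

Suppose $|u_t|\le U$. Then $w_t\ge\sigma'(U)$, and Cauchy–Schwarz gives $w_te_t^2\le r_tV_{t-1}$. Since $1-2\eta\rho(u_t,v_t)\le\chi=a-(a-\chi)$, the right side of (B.1) is at most
$$ar_tV_{t-1}-(a-\chi)\sigma'(U)\varphi(e_t)+\eta^2r_t/\sigma'(U).$$

Take $\gamma=\min\{\eta c_0,(a-\chi)\sigma'(U)\}$ and $C_1=\eta^2/\sigma'(U)$. ∎

**Stage 2: Concentration under a provisional bound.** Define
$$N_t=\sum_{i\le t}\mathbf 1\{|u_i|>U\},\qquad\Pi_t=\prod_{i\le t}(1+ar_i),\qquad W_t=\frac{V_t+N_t}{\Pi_t}.$$
The variable $\Pi_t$ is $\mathcal F_{t-1}$-measurable, and $1\le\Pi_t\le(C_\lambda t)^{ad}$ by Lemma A.2. Fix a horizon $T$ and put $B=V_0+C_1d\log(C_\lambda T)$. Lemmas B.1 and A.2 give, for $t\le T$,
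$$W_t\le B+\sum_{i\le t}Z_i,\qquad Z_i=\frac{2\eta e_i\xi_i-\gamma\varphi(e_i)}{\Pi_i}.\tag{B.2}$$

For $\ell>0$, set
$$R=1+\sqrt{2B/\lambda}+\frac{2\eta^2\ell}{\gamma\lambda},\qquad\kappa=\frac\gamma{\eta^2R}.$$
The event $\{|e_i|\le R\Pi_i\}$ belongs to $\mathcal F_{i-1}$, and on it $e_i^2\le2R\Pi_i\varphi(e_i)$. Conditionally, $\xi_i$ is centered and lies in an interval of length one. On this event, Hoeffding's lemma gives
$$\mathbb E\big[\exp(\kappa Z_i)\mid\mathcal F_{i-1}\big]\le\exp\Big(\frac{\kappa^2\eta^2e_i^2}{2\Pi_i^2}-\frac{\kappa\gamma\varphi(e_i)}{\Pi_i}\Big)\le1.$$
By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-\ell}$,
$$\sum_{i\le t}Z_i\mathbf 1\{|e_i|\le R\Pi_i\}\le\frac{\eta^2R\ell}\gamma\quad\text{for all }t.\tag{B.3}$$

**Stage 3: Self-improvement.** We claim that, on (B.3), $W_t\le\lambda R^2$ for all $t\le T$. This holds at $t=0$. If it holds before time $t$, then for every $i\le t$,
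$$|e_i|\le\sqrt{V_{i-1}/\lambda}\le R\sqrt{\Pi_{i-1}}\le R\Pi_i.$$
All indicators in (B.3) up to time $t$ therefore equal one. By (B.2) and the choice of $R$,
$$W_t\le B+\eta^2R\ell/\gamma\le\lambda R^2,$$
which proves the claim.

*Proof of Lemma 1.* Apply the claim with $T=2^j$ and $\ell=\log(2j^2/\delta)$ for every $j\ge1$. The failure probabilities sum to less than $\delta$. Given $t$, take the smallest $j\ge1$ with $2^j\ge t$. Since $\log^2(2j^2)=O(\log(2t))$, we obtain
$$V_t+N_t\le\beta_t\quad\text{for all }t\ge1.\tag{B.4}$$
Discarding the rounds with $|u_i|>U$ gives $H_t\succeq\sigma'(U)(G_t-N_tI)$, which is the second assertion. ∎

*Proof of Theorem 1.* On the event of Lemma 1, whenever $\lambda_{\min}(G_t)\ge2\beta_t$,
$$\|\Delta_t\|^2\le\frac{2\beta_t}{c\,\lambda_{\min}(G_t)}.$$
For (a), take $a=0$, so that $\beta_t=O(\log t)$. For (b), take $\max\{\chi,0\}<a<1/d$, so that $\beta_t=o(t)$. Since $\delta$ is arbitrary, both conclusions hold almost surely. ∎

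*Proof of Corollary 1.* Work on the event (B.4). The rounds with $|u_t|>U$ contribute at most $\beta_T$. By optimism and $\sigma'\le1/4$, every other round contributes at most
$$\tfrac12\sqrt{\beta_T}\,\|x_t\|_{H_{t-1}^{-1}}\le\tfrac12\sqrt{\beta_Tr_t/\sigma'(U)}.$$
Cauchy–Schwarz and Lemma A.2 bound the total regret by $\beta_T+C\sqrt{\beta_TTd\log(C_\lambda T)}$. ∎

## C THEORETICAL ANALYSIS OF THE COUNTEREXAMPLES

**Proof roadmap.** We first build a periodic orbit for a deterministic model of the filter. We then show that its starting state can be reached from any initialization. Finally, we define the designs and use a second bootstrap to keep the filter near the orbit. Throughout, $n=d-1$. The hypotheses of Theorems 2 and 3 each imply $n\ge2$.

### C.1 A Periodic Orbit

In the next lemma, $K$ models the Gram matrix, $D$ the error, and $g$ the effective gain $\eta\rho$.

**Lemma C.1.** *Let $n\ge2$ and $0<g_0<\frac12-\frac1{2n}$. There are $\Lambda>1$ and functions of $\tau\in[n,\infty)$ with the following properties.*

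1. *The unit vector $z(\tau)\in\mathbb R^n$ and the number $g(\tau)\in(g_0,1)$ are piecewise constant, with finitely many pieces on $[n,\Lambda n]$.*
2. *The matrix $K(\tau)$ and the vector $D(\tau)$ are continuous, $K(n)=I$, and on each piece*
$$K'=zz^\top,\qquad D'=-gK^{-1}zz^\top D.\tag{C.1}$$
3. *We have $K(\Lambda\tau)=\Lambda K(\tau)$, while $z$, $g$ and $D$ are invariant under $\tau\mapsto\Lambda\tau$.*
4. *The function $E=z^\top D$ is bounded below by a positive constant.*

*Proof.* **A single move.** Start at a matrix $K_0$, fix a unit vector $q$ and a constant gain $g$, and take $z$ proportional to $K_0^{1/2}q$. Then
$$K=K_0^{1/2}\big(I+(m-1)qq^\top\big)K_0^{1/2},$$
where the *factor* $m$ increases from one. By (C.1), $f=K_0^{1/2}D$ satisfies $df/dm=-g\,qq^\top f/m$. Thus the $q$-component of $f$ is multiplied by $m^{-g}$, and the orthogonal components do not change. If $q^\top f>0$ initially, then $E>0$ throughout the move. The same computation, with the same $K_0$, applies to a subsequent move in a direction orthogonal to $q$.

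**A stage.** Let $b_1,\dots,b_n$ be the standard basis, with indices taken modulo $n$. Stage $i$ starts from a diagonal $K$. Write $f=K^{1/2}D$.

First make two moves, each of factor $16$. Use direction $(b_i+b_{i+1})/\sqrt2$ with gain $1/2$, followed by direction $(b_i-b_{i+1})/\sqrt2$ with gain $3/4$. Afterwards $K$ is again diagonal, with entries $i$ and $i+1$ multiplied by $16$. Recompute $f$ using this new $K$. The two components have been multiplied by $4\cdot16^{-1/2}=1$ and $4\cdot16^{-3/4}=1/2$, respectively.

Next move in direction $b_{i+1}$, with factor $M$ and gain $g_1$, and recompute $f$ once more. With $\Gamma=M^{1/2-g_1}$, the whole stage acts by
$$(f_i,f_{i+1})\longmapsto\Big(\frac{3f_i+f_{i+1}}4,\ \Gamma\,\frac{f_i+3f_{i+1}}4\Big).\tag{C.2}$$
The other coordinates are unchanged.

**Closing the cycle.** For a large integer $L$, put
$$\omega=\frac3{4L^{n-1}-1},\qquad\Gamma=\frac{4L}{1+3\omega},\qquad M=\frac{L^{2n}}{256},\qquad g_1=\frac12-\frac{\log\Gamma}{\log M}.$$
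As $L\to\infty$, we have $g_1\to\frac12-\frac1{2n}$. Fix $L$ such that $M>1$ and $g_0<g_1<1/2$. Let
$$F=(1,\omega,L\omega,\dots,L^{n-2}\omega)\in\mathbb R^n.$$

Suppose $(f_i,\dots,f_{i+n-1})=F$ before stage $i$. By construction,
$$\Gamma(1+3\omega)/4=L,\qquad(3+\omega)/4=L^{n-1}\omega.$$
Hence (C.2) gives $(f_{i+1},\dots,f_{i+n})=LF$ after the stage. Since $0<\omega<1$, all three moves have $E>0$.

Start from $K=I$ and $D=F$, and run stages $1,\dots,n$. The vector $f$ is multiplied by $L^n$. Each diagonal entry of $K$ is multiplied by $16^2M=L^{2n}$. Therefore $D$ returns to $F$, and $K=\Lambda I$ with $\Lambda=L^{2n}$.

Since $\|z\|=1$, we have $\operatorname{tr}K(\tau)=\tau$, so the cycle ends at $\tau=\Lambda n$. Repeating it gives properties 1–3. Property 4 follows from positivity on finitely many closed pieces. ∎

By periodicity, $D$ is bounded, $\|D'(\tau)\|=O(1/\tau)$, and $K(\tau)\succeq c\tau I$ for some $c>0$. Also $(KD)'=(1-g)Ez$. The functions $zz^\top$ and $(1-g)Ez$ have total variation $O(\log t)$ on $[n,t]$. Hence, for integers $n\le\tau<t$,
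$$
\begin{aligned}
\sum_{i=\tau+1}^tz(i)z(i)^\top&=K(t)-K(\tau)+O(\log t),\\
\sum_{i=\tau+1}^t(1-g(i))E(i)z(i)&=K(t)D(t)-K(\tau)D(\tau)+O(\log t).
\end{aligned}\tag{C.3}
$$
Equation (C.1) is linear in $D$. We may therefore rescale $D$ to make $\inf E$ as large as we wish.

### C.2 Reaching the Orbit

**Lemma C.2.** *Fix an initialization, a vector $\bar\theta$ and a matrix $\bar H\succ0$. For every sufficiently large $\tau$, some finite sequence of pairs $(x,y)$ with $\|x\|\le1$ drives (1) to a state $(\bar\theta,H)$ with $\|H-\tau\bar H\|\le1$.*

*Proof.* **Moving the estimate.** While $\theta\ne\bar\theta$, use $y=1$ and
$$x=\alpha\frac{H(\bar\theta-\theta)}{\|H(\bar\theta-\theta)\|},\qquad\alpha\in[0,1].$$
By Sherman–Morrison, the displacement is $\eta(1-\sigma(u))H^{-1}x/(1+r)$. It points toward $\bar\theta$ and is continuous in $\alpha$. The iterates stay on a fixed segment, and $\|H_t\|=O(t)$. With $\alpha=1$, step $t$ therefore has length at least $c/t$. Finitely many steps reach $\bar\theta$ exactly, after shortening the last one.

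**Increasing the Gram matrix.** At $\bar\theta$, fix a unit vector $q$ and a small $\kappa\in(0,1/2]$. Use $(\kappa q,1)$ followed by $(\alpha\kappa q,0)$, where $\alpha\in[0,2]$. Numbering these steps 1 and 2, the total displacement is
$$\eta\kappa H_1^{-1}q\Big[1-\sigma(u_1)-\frac{\alpha\sigma(u_2)}{1+r_2}\Big].$$
As $\kappa\to0$, the bracket tends to $(1-\alpha)/2$, uniformly over $q$, $\alpha$ and $H\succeq\lambda I$. For a fixed small $\kappa$, it therefore vanishes at some $\alpha\in(0,2)$.

This pair of steps returns to $\bar\theta$ and adds $c'qq^\top$ to $H$, where $\kappa^2\sigma'(\|\bar\theta\|)\le c'\le1$. For large $\tau$, the matrix $\tau\bar H-H$ is positive definite. Repeat such pairs along each vector of an orthonormal eigenbasis of this matrix, until every remaining eigenvalue lies in $[0,1]$. ∎

### C.3 The Designs

Let $\theta_*=(S,0,\dots,0)$ and $w_*=\sigma'(S)$. Superscript $0$ denotes the first coordinate, and superscript $1$ the remaining $n$ coordinates. The vector $m_t=H_t\Delta_t$ evolves additively:
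$$m_t=m_{t-1}+x_t\big(\psi(u_t,v_t)+\eta\xi_t\big),\tag{C.4}$$
where
$$\psi(u,v)=\sigma'(u)(u-v)-\eta(\sigma(u)-\sigma(v))=\big(1-\eta\rho(u,v)\big)\sigma'(u)(u-v).$$

**Choice of orbit.** The hypothesis of Theorem 2 says that $\eta\rho_S<\frac12-\frac1{2n}$. By Lemma A.1, there are $\bar v$ and $e_->0$ such that
$$|\bar v|<S,\qquad g_0:=\eta\rho(\bar v+e_-,\bar v)<\frac12-\frac1{2n}.$$
There is also $e_+>e_-$ with $\eta\rho(\bar v+e_+,\bar v)=1$. For Theorem 3, take instead $g_0=\rho(0,S)=2\tanh(S/2)/S$, which is below $\frac12-\frac1{2n}$ by hypothesis. In either case, apply Lemma C.1.

We next choose a large scale for $D$, with $\inf E\ge A+1$. We then choose a small $\varepsilon\in(0,1)$, and finally a large integer $\tau=n\Lambda^j$. **All constants below are independent of $\varepsilon$, $\tau$ and $t$.** Put $\mu=\varepsilon^3$.

**Starting state.** Apply Lemma C.2 with $\bar\theta=\theta_*+(0,D(n))$ and $\bar H=\operatorname{diag}(w_*,\mu I/n)$. The design begins with the resulting finite list of covariates. The required labels have positive probability, and we condition on them. Relabel the current time as $\tau$, which does not affect (1). Then
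$$\Delta_\tau=(0,D(\tau)),\qquad H_\tau=\operatorname{diag}(w_*\tau,\mu K(\tau))+O(1).\tag{C.5}$$

Call a time $t\ge\tau$ *good* if
$$|\Delta_t^0|\le\varepsilon^2\quad\text{and}\quad\|\Delta_t^1-D(t)\|\le\varepsilon.$$
Set $\widehat E_t=z(t)^\top\Delta_{t-1}^1$. If $t-1$ is good and $\tau$ is large, then $|\widehat E_t-E(t)|\le2\varepsilon$.

In round $t>\tau$, a fresh coin selects the *probe* $x_t=(s_t,\alpha_tz(t))$ with probability $p_t$. Otherwise it selects the *filler* $x_t=(1,0,\dots,0)$. We now specify $s_t$, $\alpha_t$ and $p_t$.

**Adaptive design (Theorem 2).** Suppose $t-1$ is good, and put $s_t=\bar v/S$. Let $e$ be the smallest solution in $[e_-,e_+]$ of
$$\big(1-\eta\rho(\bar v+e,\bar v)\big)\frac{e\,\widehat E_t}{e-s_t\Delta_{t-1}^0}=(1-g(t))E(t).\tag{C.6}$$
A solution exists by continuity. At $e_+$ the left side is zero. At $e_-$ it equals $(1-g_0)E(t)+O(\varepsilon)$, which exceeds the right side because $\min g>g_0$. Set
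$$\alpha_t=\frac{e-s_t\Delta_{t-1}^0}{\widehat E_t},\qquad p_t=\frac\mu{\sigma'(\bar v+e)\,\alpha_t^2}.$$
The probe then has true logit $\bar v$ and predicted logit $\bar v+e$.

If the initial labels differ from the required ones, or if some time is not good, the design cycles through the standard basis from then on.

**Nonadaptive design (Theorem 3).** For each of the three values of $g$, choose $v(g)\in(-S,0)$ with $\rho(0,v(g))=g$. This is possible because $\rho(0,-S)=g_0<g<1=\rho(0,0)$. With $v=v(g(t))$, set
$$s_t=v/S,\qquad\alpha_t=|v|/E(t),\qquad p_t=4\mu/\alpha_t^2.$$
These numbers are deterministic and are used whatever the labels are.

If $t-1$ is good, the probe has predicted logit $u=v+s_t\Delta_{t-1}^0+\alpha_t\widehat E_t=O(\varepsilon)$. For $\eta=1$, we have $\partial_u\psi=\sigma''(u)(u-v)$. Since $\sigma''(0)=0$,
$$\sigma'(u)=\tfrac14+O(\varepsilon^2),\qquad\psi(u,v)=\tfrac14(1-g(t))|v|+O(\varepsilon^2).$$

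**Common properties.** In both designs, $|s_t|$ is bounded away from one. For small $\varepsilon$, $\alpha_t$ is at most $2e_+/\inf E$ in the first design and $S/\inf E$ in the second. A large scale for $D$ thus ensures $\|x_t\|\le1$. Once that scale is fixed, $\alpha_t$ is bounded below and $p_t$ is of order $\mu$. In particular, $p_t\le1/2$ for small $\varepsilon$.

Whenever $\tau,\dots,t-1$ are good, the logits $(u,v)$ of the probe satisfy
$$p_t\alpha_t^2\sigma'(u)=\mu+O(\varepsilon^5),\qquad p_t\alpha_t\psi(u,v)=\mu(1-g(t))E(t)+O(\varepsilon^5).\tag{C.7}$$
For the adaptive design both errors are zero, by (C.6).

### C.4 Remaining Near the Orbit

**Lemma C.3.** *For sufficiently small fixed $\varepsilon$, the probability, starting from (C.5), that every $t\ge\tau$ is good tends to one as $\tau\to\infty$.*

*Proof.* **Stage 1: Noise.** From each increment of $(H_t,m_t)$, subtract its conditional expectation given the history before that round's coin. Let $\mathcal M_t$ be the sum of these differences after time $\tau$, stopped at the first time that is not good.

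This martingale has bounded increments. By the Azuma–Hoeffding inequality, applied entrywise,
$$\mathbb P\big(\exists\,t>\tau:\ \|\mathcal M_t\|>\varepsilon^5t\big)\le\sum_{t>\tau}C\exp(-c\varepsilon^{10}t),$$
which tends to zero as $\tau\to\infty$. Work on the complementary event. Take $\tau\ge\eta$ so large that $1+\log t\le\varepsilon^5t$ for all $t\ge\tau$.

**Stage 2: Consequences of the provisional bound.** Time $\tau$ is good. Suppose that $\tau,\dots,t-1$ are good. Fillers change only $H^{00}$ and $m^0$. Combining (C.3), (C.4), (C.5) and (C.7) gives, for $\tau\le i\le t$,
$$H_i^{11}=\mu K(i)+O(\varepsilon^5i),\qquad m_i^1=\mu K(i)D(i)+O(\varepsilon^5i).\tag{C.8}$$
Probes have probability $O(\varepsilon^3)$, and fillers have weight $w_*+O(\varepsilon^2)$. Therefore
$$H_i^{10}=O(\varepsilon^3i),\qquad H_i^{00}=w_*i+O(\varepsilon^2i).\tag{C.9}$$

It remains to bound $m^0$. Taylor expansion gives $\psi(S+e,S)=(1-\eta)w_*e+O(e^2)$. The conditional mean increment of $m^0$ in a round $i\le t$ is thus
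$$(1-\eta)w_*\Delta_{i-1}^0+O(\varepsilon^3).$$
Since $i-1$ is good, the first row of $H_{i-1}\Delta_{i-1}=m_{i-1}$ and (C.9) give
$$w_*\Delta_{i-1}^0=\frac{m_{i-1}^0}{i-1}+O(\varepsilon^3).$$
Let $k_i$ be $m_i^0$ minus the corresponding coordinate of $\mathcal M_i$. Then $k_\tau=O(1)$, and
$$\Big|k_i-\frac{i-\eta}{i-1}\,k_{i-1}\Big|\le C\varepsilon^3.$$
Choose $C'\ge C/\eta$ large enough that $|k_\tau|\le C'\varepsilon^3\tau$. Induction on $i$ gives $|k_i|\le C'\varepsilon^3i$. Hence $m_t^0=O(\varepsilon^3t)$.

**Stage 3: Self-improvement.** The first row of $H_t\Delta_t=m_t$ now yields
$$|\Delta_t^0|\le C\varepsilon^3\big(1+\|\Delta_t^1\|\big).$$
The remaining rows can be written as
$$H_t^{11}\big(\Delta_t^1-D(t)\big)=m_t^1-H_t^{11}D(t)-H_t^{10}\Delta_t^0.$$
By (C.8), $H_t^{11}\succeq c\varepsilon^3tI$ for small $\varepsilon$. Together with (C.8) and (C.9), this gives
$$\|\Delta_t^1-D(t)\|\le C\big(\varepsilon^2+|\Delta_t^0|\big).$$
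Since $D$ is bounded, the two inequalities imply
$$|\Delta_t^0|=O(\varepsilon^3),\qquad\|\Delta_t^1-D(t)\|=O(\varepsilon^2).$$
Each improves on the provisional bound by a factor $O(\varepsilon)$. For small $\varepsilon$, time $t$ is therefore good, which completes the induction. ∎

### C.5 Proofs of Theorems 2 and 3

**Failure of convergence.** At every good time,
$$\|\Delta_t\|\ge\|D(t)\|-\varepsilon\ge E(t)-\varepsilon\ge A.$$
The labels required by Lemma C.2 have positive probability, so Lemma C.3 gives (3). If we initialize directly at (C.5), no initial labels are needed, and the probability tends to one as $\tau\to\infty$.

**Persistent excitation.** This is immediate if the adaptive design ever switches to the standard basis. Otherwise, apply the strong law for bounded martingale differences and (C.3). Almost surely, for large $t$, there are at least $t/3$ fillers and
$$\sum_{\text{probes }i\le t}\alpha_i^2z(i)z(i)^\top\succeq c\mu tI.$$
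For $b=(b^0,b^1)\in\mathbb R^d$, the fillers and the probes give, respectively,
$$b^\top G_tb\ge\frac t3(b^0)^2,\qquad b^\top G_tb\ge\frac{c\mu t}2\|b^1\|^2-t(b^0)^2.$$
Adding three times the first inequality to the second gives $4b^\top G_tb\ge c\mu t\|b^1\|^2/2$. Together with the first inequality, this shows that $\liminf_t\lambda_{\min}(G_t)/t>0$. Theorem 2 is proved.

**Removing the randomization.** In the nonadaptive design, the covariates depend only on the coins. Almost every coin sequence gives a persistently exciting design. The conditional failure probability, averaged over the coins, is positive. By Fubini's theorem, some coin sequence gives both persistent excitation and a positive failure probability. Fixing that sequence produces the required deterministic design.

For $d=3$ and $S=8$, the hypothesis reads $2-\tanh4>1$, which holds. Theorem 3 is proved. ∎
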